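\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\wt}{\widetilde}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

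\title{A Local Circular Law for Generalized Patterned\\ and Other Weakly Correlated Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We locate the complex eigenvalues of non-symmetric generalized circulant, reverse circulant, Hankel and Toeplitz matrices, whose diagonals are independent real Gaussian vectors with standard entries. The circular law holds whenever the correlations along the diagonals are bounded away from $\pm1$ and decay like some power, however small, of the dimension or of the distance between entries. This follows from a theorem on general real centered Gaussian matrices $X$. It assumes that the covariance matrix has polynomially small norm, that $\E XX^T$, $\E X^TX$, $\E X^2$ are polynomially close to $I$, $I$, $0$, and that two associated linear maps have a spectral gap. Inside the unit disc and away from the real axis, we obtain the circular law on every scale $n^{-\gamma}$ with $\gamma<1/2$, delocalization of eigenvectors, and a lower bound $n^{-1-\varepsilon}$, with probability tending to one, on the least singular value of $X-z$. The covariance may be singular, and there are examples built from only $n^{1+\varepsilon}$ independent variables.
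\end{abstract}

\section{Introduction}

This paper concerns the eigenvalues $\lambda_1,\dots,\lambda_n\in\C$ of non-symmetric Gaussian matrices with correlated entries, and their empirical spectral distribution
\[
\mu_n=\frac1n\sum_{j=1}^n\delta_{\lambda_j}.
\]
A sequence of matrices obeys the \emph{circular law} if $\mu_n$ converges weakly to the uniform probability measure on the unit disc.

Rajasekaran \cite{Raj} introduced generalized circulant, reverse circulant and Hankel matrices, in which each constant diagonal of the classical pattern is replaced by a Gaussian vector with a general covariance. He proved central limit theorems for traces of powers, for instance when the correlations are $o(n^{-1/3})$. These matrices are not symmetric, so such theorems do not say where the eigenvalues lie. The answer must depend on the correlations. Independent entries give the circular law, a classical circulant matrix has a complex Gaussian limit \cite{Meckes}, and a classical Hankel matrix has real eigenvalues. For symmetric matrices with independent, weakly correlated diagonals, the semicircle law is due to Friesen and L\"owe \cite{FL}.

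For the circular law with independent entries, see \cite{Girko,Bai,TV} and the survey \cite{BC}. Local versions were proved in \cite{BYY,AEK}, and band matrices were treated in \cite{JJLO}. For exchangeable entries see \cite{ACW}, and for independent rows see \cite{CP}. The closest result to ours is the local law of Alt and Kr\"uger \cite{AK} for correlated entries. It allows non-Gaussian entries and inhomogeneous limits, and it has the optimal rate. It requires rapid decay of correlations, flatness of the covariance, and a least singular value estimate, which is verified under a bounded conditional density assumption. The Hermitian theory of \cite{EKS} also assumes flatness and essentially summable correlations.

None of these properties needs to hold for the matrices of \cite{Raj}, even when their correlations are small. An entry may be a linear function of the other entries, and the sum of its absolute correlations with them may grow like a power of $n$. We are not aware of an earlier circular law that covers this class. We work with the following family of patterns.

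\begin{definition}
A \emph{pattern} is a partition of $\{1,\dots,n\}^2$ into classes, called diagonals, none of which has two positions in the same row or in the same column. A \emph{generalized patterned Gaussian matrix} is $X=n^{-1/2}(\xi_{xy})$, where the $\xi_{xy}$ are jointly Gaussian real $N(0,1)$ variables and different diagonals are independent. We write $c_k(x,x')$ for the correlation between the entries of the $k$th diagonal in rows $x$ and $x'$, when both exist.
\end{definition}

The circulant, reverse circulant, Hankel and non-symmetric Toeplitz patterns are the level sets of $y-x \bmod n$, $x+y\bmod n$, $x+y$ and $y-x$. The first three give the non-symmetric models of \cite{Raj} with unit variances.

\begin{theorem}\label{thm:pattern}
Let $X_n$ be generalized patterned Gaussian matrices, with any patterns. Suppose there are constants $\beta,\kappa\in(0,1)$ and symmetric nonnegative functions $\varphi_n$ such that, for all large $n$,
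\[
|c_k(x,x')|\le\varphi_n(x,x')\le1-\kappa\quad(x\ne x'),\qquad \max_x\sum_{x'\neq x}\varphi_n(x,x')\le n^{1-\beta}.
\]
Then $X_n$ obeys the circular law almost surely. Moreover, conclusions \textup{(i)--(iii)} of Theorem \ref{thm:main} hold.
\end{theorem}

\begin{remark}
For any $b>0$, the hypothesis holds if $|c_k(x,x')|\le n^{-b}$, and also if $|c_k(x,x')|\le\min(1-\kappa,C|x-x'|^{-b})$. In particular it holds in the regime $o(n^{-1/3})$ of \cite{Raj}. The correlations may have either sign, and the covariance matrices of the diagonals may be singular.
\end{remark}

The pattern enters the proof only through three properties of the covariance. Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the unnormalized Schatten norms.

\begin{definition}
Let $\alpha\in(0,1)$. A real centered Gaussian $n\times n$ matrix $X$ is \emph{$\alpha$-regular} if:
\begin{itemize}
\item[(A1)] the $n^2\times n^2$ covariance matrix $\Sigma$ of its entries satisfies $\|\Sigma\|\le n^{-\alpha}$;
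\item[(A2)] $\|\E XX^T-I\|$, $\|\E X^TX-I\|$ and $\|\E X^2\|$ are at most $n^{-\alpha}$;
\item[(A3)] $\|\E XBX^T\|_2$ and $\|\E XBX\|_2$ are at most $(1-n^{-\alpha/100})\|B\|_2$ whenever $\Tr B=0$.
\end{itemize}
\end{definition}

An event holds \emph{with high probability} if, for every $N$, its probability is at least $1-n^{-N}$ for large $n$. Let $\mathcal O=\{z:|z|<1,\ \im z\ne0\}$, and let $s_{\min}$ denote the least singular value.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, and let $X=X_n$ be $\alpha$-regular for all large $n$. Then $X_n$ obeys the circular law almost surely. For every compact set $\mathcal Z\subset\mathcal O$, the following also hold.
\begin{itemize}
\item[(i)] Let $\gamma\in[0,1/2)$ and $f\in C_c^2(\C)$, and suppose that $f_n(z)=n^{2\gamma}f(n^\gamma(z-z_0))$ is supported in $\mathcal Z$. There is $c=c(\alpha,\gamma)>0$ such that, with high probability,
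\[
\Big|\int f_n\,d\mu_n-\frac1\pi\int f(z)\,d^2z\Big|\le n^{-c}.
\]
\item[(ii)] For all $\varepsilon,N>0$ and large $n$, uniformly in $z\in\mathcal Z$ and $\xi>0$,
\[
\P\big(s_{\min}(X-z)\le \xi/n\big)\le n^\varepsilon\xi+n^{-N}.
\]
\item[(iii)] Let $\varepsilon>0$ and let $v$ be a deterministic unit vector. With high probability, every unit eigenvector $\psi$ of $X$ with eigenvalue in $\mathcal Z$ satisfies $|v^*\psi|\le n^{-1/2+\varepsilon}$.
\end{itemize}
\end{theorem}

\begin{remark}
The range of scales in (i) is optimal, since a disc of radius $n^{-1/2}$ has circular measure $1/n$. We do not seek the best $c$. The quantity $\|\Sigma\|^{1/2}$ in (A1) is the intrinsic freeness parameter of Bandeira, Boedihardjo and van Handel \cite{BBvH}. Their results describe the singular values of $X-z$ on coarse scales, which is not enough to determine the eigenvalues. Indeed, Example \ref{ex:gap} shows that (A1) and (A2) alone do not imply the circular law.
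\end{remark}

To prove Theorem \ref{thm:main}, we use Girko's Hermitization \cite{Girko}, view $X$ as the endpoint of a Brownian motion, and follow the resolvent along characteristics. For this method see \cite{vSW,CES}, and for its use with a hierarchy of resolvent loops see \cite{YY}. Our main step is to follow the \emph{covariance tensor of $X$ itself}, with a resolvent attached to each of its four indices. We show that its difference from the covariance tensor of a complex Ginibre matrix stays small down to the scale $n^{-1+\varepsilon}$. Thus a fresh increment of $X$, compressed to the singular vectors of the roughly $n^\varepsilon$ smallest singular values of $X-z$, contains a Ginibre component, although $X$ may contain none. This component gives the kind of regularization that is obtained in \cite{Sniady,SST} by adding independent noise.

Section \ref{sec:first} sets up the flow and states the main estimate. Section \ref{sec:initial} proves this estimate at a coarse scale, and Section \ref{sec:flow} carries it to small scales. Theorems \ref{thm:main} and \ref{thm:pattern} are deduced in Sections \ref{sec:proof} and \ref{sec:pattern}. Section \ref{sec:open} lists open problems.

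\subsection{Examples}

\begin{example}[Few random variables]
Let $0<b<1/3$ and $d=\lceil n^{3b}\rceil$. For large $n$, a random choice gives unit vectors $v_1,\dots,v_n\in\R^d$ with pairwise inner products at most $n^{-b}$ in absolute value. Fix them, and put $X_{xy}=n^{-1/2}v_x\cdot\mathbf g_{y-x\bmod n}$, where the $\mathbf g_k$ are independent standard Gaussian vectors in $\R^d$. Theorem \ref{thm:pattern} applies to this generalized circulant matrix, which depends on only $nd$ random variables.
\end{example}

\begin{example}[A tensor model]
Let $n=d^3$ and $X=(Y_1\otimes I_d+I_d\otimes Y_2)/\sqrt2$, where $Y_1,Y_2$ are independent $d^2\times d^2$ matrices with independent $N(0,d^{-2})$ entries. Then $\|\Sigma\|\le1/d$, $\E XX^T=\E X^TX=I$, $\E X^2=d^{-2}I$ and $\|\E XBX\|_2\le d^{-2}\|B\|_2$. On traceless matrices, $B\mapsto\E XBX^T$ is the average of two orthogonal projections with orthogonal ranges. Hence $X$ is $\frac13$-regular for large $d$.
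\end{example}

\begin{example}[The gap cannot be omitted]\label{ex:gap}
Arrange $2w$ spaces in a cycle, with dimensions $w_j$ equal to $w,w+1,\dots,2w,2w-1,\dots,w+1$. Their sum has dimension $n=3w^2$. Let $X$ map the $j$th space to the next by a block of independent $N(0,1/w_j)$ entries, independently over $j$. The norms in (A1) and (A2) are at most $1/w$. But $X^{2w}$ has $2w$ diagonal blocks, each of rank at most $w$. So at least $n/3$ eigenvalues of $X$ vanish.
\end{example}

\section{Outline of the Proof and First Steps}\label{sec:first}

Until the end of Section \ref{sec:proof}, $X$ is $\alpha$-regular, $z\in\mathcal Z$, and $\varepsilon\in(0,\alpha/100]$ is fixed. Constants may depend on $\alpha,\varepsilon,\mathcal Z$. We write $a\lesssim b$, or $a=\wt O(b)$, when the norm of $a$ is at most $(\log n)^Cb$. Fix an even integer $p\ge400/\varepsilon$, and put
\[
\rho=n^{-\alpha},\quad L=n^{\alpha/50},\quad \vartheta=n^{-\alpha/3},\quad\delta=n^{-\varepsilon/20},\quad\eta_*=n^{-1+\varepsilon},\quad t_0=1-1/L.
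\]
At time $t$ the spectral scale will be $\eta=\eta_t=1-t+\eta_*$, and we write $r=n\eta$. For $t\in[t_0,1]$,
\begin{equation}\label{eq:param}
\max(\vartheta,\eta,1/r)\le\delta^{20},\qquad n^{4/p}\le\delta^{-1/5}.
\end{equation}

\subsection{Covariance tensors}

We identify $2n\times2n$ matrices with vectors in $\C^{2n}\otimes\C^{2n}$, so that $(U\otimes V)B=UBV^T$, and put $\av B=\Tr B/2n$. Consider a tensor $T=\sum_j\epsilon_jB_j\otimes B_j$ with Hermitian $B_j$ and signs $\epsilon_j$. The three ways of pairing its four indices give three self-adjoint operators on matrices:
\[
\cS_T(B)=\sum_j\epsilon_jB_jBB_j,\qquad \cC_T(B)=\sum_j\epsilon_jB_j\Tr(B_jB),\qquad \cK_T(B)=\sum_j\epsilon_jB_jBB_j^T.
\]
Their operator and Schatten norms refer to the Hilbert--Schmidt structure. All three have the same $2$-norm, denoted $\|T\|_2$. Let $|T|_*$ be the largest Euclidean norm of an array obtained by contracting one index of $T$ with a unit vector. For a family of matrices $b_i$, put
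\[
[b_i]^2=\max\Big(\Big\|\sum_ib_ib_i^*\Big\|,\Big\|\sum_ib_i^*b_i\Big\|\Big).
\]
The first three parts of the next lemma are variants of the estimates for crossings in \cite{BBvH}.

\begin{lemma}\label{lem:tensor}
Let $K=\sum_iA_i\otimes A_i$ with Hermitian $A_i$, and let $\mathcal T$ be one of $\cS_T,\cC_T,\cK_T$.
\begin{itemize}
\item[(a)] For a linear map $\Lambda$ from matrices to a Hilbert space, $\sum_i|\Lambda(A_i)|^2\le\|\cC_K\|\|\Lambda\|_2^2$.
\item[(b)] $|K|_*^2\le\|\cC_K\|\|\cS_K(I)\|$. Both partial traces of $\mathcal T^2$ have norm at most $|T|_*^2$.
\item[(c)] If $\|U\|,\|V\|\le1$, then $[\cS_T(UA_iV)]^2\le\|\cC_K\||T|_*^2$ and
\[
\sum_i\|\mathcal T(UA_iB)\|_2^2,\ \ \sum_i\|\mathcal T(BA_iU)\|_2^2\ \le\ \|\cC_K\||T|_*^2\|B\|_2^2.
\]
\item[(d)] In any dimension, the map $Y\mapsto\sum_ib_iYc_i$ has norm at most $[b_i][c_i]$ on every Schatten class.
\end{itemize}
\end{lemma}

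\begin{proof}
The sum in (a) is $\Tr(\Lambda\cC_K\Lambda^*)$. The Gram matrix of the $A_i$ has norm $\|\cC_K\|$, so
$\sum_x\|\sum_i(A_iv)_xA_i\|_2^2\le\|\cC_K\|\sum_i|A_iv|^2$. The other indices are treated by symmetry and conjugation, which proves the first part of (b). The second part is the inequality $\sum_x\|\mathcal T(e_x\otimes v)\|_2^2\le|T|_*^2|v|^2$ and its mirror image.

These inequalities also show that $A\mapsto\mathcal T(AB)$ and $A\mapsto\mathcal T(BA)$ have $2$-norm at most $|T|_*\|B\|_2$. The map $A\mapsto\cS_T(A)v$ has $2$-norm at most $|T|_*|v|$, and $\cS_T(A)^*=\cS_T(A^*)$. Thus (c) follows from (a). Part (d) holds for the operator norm by Cauchy--Schwarz, for the trace norm by duality, and in general by interpolation.
\end{proof}

Write $X=\sum_ig_iX^{(i)}$ with independent standard Gaussians $g_i$ and real matrices $X^{(i)}$. Set
\[
A_i=\begin{pmatrix}0&X^{(i)}\\(X^{(i)})^T&0\end{pmatrix},\qquad F=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad Z=-zF-\bar zF^*.
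\]
Let $P_1=FF^*$, $P_2=F^*F$ and $J=P_1-P_2$, and write $\bar a=3-a$ for $a\in\{1,2\}$. Let $W$ be the Hermitian off-diagonal block matrix whose upper block has independent circular complex Gaussian entries of variance $1/n$. Put
\[
K=\sum_iA_i\otimes A_i,\qquad K_0=\E\,W\otimes W,\qquad R=K-K_0.
\]
The operators of $K$ are denoted $\cS,\cC,\cK$, those of $K_0$ are $\cS_0,\cC_0,\cK_0$, and those of $R$ are $\cS^\circ,\cC^\circ,\cK^\circ$. Explicitly,
\begin{equation}\label{eq:ref}
\cS_0(B)=\frac1n\sum_aP_a\Tr(P_{\bar a}B),\qquad\cC_0(B)=\frac1n\sum_aP_aBP_{\bar a},\qquad\|\cK_0\|=\frac1n.
\end{equation}
Let $\cV$ be the span of $P_1,P_2,F,F^*$, which we identify with the $2\times2$ matrices. From (A1), (A2), Lemma \ref{lem:tensor}(b) and $\|K\|_2^2\le\|\cC\|\Tr\cS(I)$, we get
\begin{equation}\label{eq:basic}
\begin{gathered}
\|\cC\|,\ |K|_*^2,\ |R|_*^2\le C\rho,\qquad\|\cS(I)\|\le1+\rho,\qquad\|R\|_2^2\le C\rho n,\\
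\|\cS^\circ(B)\|\le C\rho\|B\|\quad\text{and}\quad\|\cS^\circ(B)\|_2\le C\rho\|B\|_2\qquad(B\in\cV).
\end{gathered}
\end{equation}

\subsection{Two standard tools}

\begin{lemma}\label{lem:conc}
Let $f(g)$ be a smooth function of a standard Gaussian vector, with values in matrices of size at most $n^C$. If $[\partial_if]\le\sigma$ everywhere, then $\|f-\E f\|\lesssim\sigma$, both in $L^2$ and with high probability.
\end{lemma}

\begin{proof}
The Maurey--Pisier inequality \cite{Pisier} states that $\E\|f-\E f\|^q\le(\pi/2)^q\,\E\|\sum_ig_i'\partial_if(g)\|^q$, where $g'$ is an independent copy of $g$. The tail bound for matrix Gaussian series \cite{Tropp} bounds the right side by $(C\sigma\sqrt{q+\log n})^q$. Take $q=\log^2n$.
\end{proof}

\begin{lemma}\label{lem:markov}
Let $H$ be Hermitian and let $\Lambda$ be a linear map of norm at most $n^C$ from matrices to a normed space. Put $f(\ell)=f_0+\Lambda((H-\ii\ell)^{-1})$, with $f_0$ constant. For $\ell\ge n^{-2}$,
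\[
\ell\,\|\Lambda((H-\ii\ell)^{-2})\|\lesssim\sup_{[\ell,2\ell]}\|f\|+n^{-10}.
\]
\end{lemma}

\begin{proof}
The Taylor series of $f$ at $\ell$ converges on $[\ell,3\ell/2]$ with ratio at most $1/2$. So its partial sum of some degree $k=O(\log n)$ is within $n^{-10}$ of $f$ there. By Markov's inequality for polynomials, the derivative of this partial sum is at most $4k^2/\ell$ times its supremum on the interval.
\end{proof}

\subsection{The flow and the main estimate}

Let $H_t=Z+\sum_ig_i(t)A_i$, where the $g_i(t)$ are independent Brownian motions with $g_i(1)=g_i$. The eigenvalues of $H_1$ are plus and minus the singular values of $X-z$. With high probability $\sup_{t\le1}\|H_t\|\le n$, by Lemma \ref{lem:conc} and L\'evy's maximal inequality.

Put $y_0=\sqrt{1-|z|^2}$ and $y_*=y_0+\eta_*$. For $y\ge y_*$ define
\[
u=\frac1{y^2+|z|^2},\qquad m=yu,\qquad M=(Z-\ii y)^{-1}=u(Z+\ii y),
\]
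\[
\ell_t(y)=y-tm,\qquad G=G_t(y)=(H_t-\ii\ell_t(y))^{-1}.
\]
Then $M\in\cV$, $\|M\|^2=u\le1$ and $\av M=\ii m$. Also $|m'(y)|\le1$ and $\ell_t'(y)=1-tu+2ty^2u^2\ge c$. Thus $\ell_t$ maps $[y_*,\infty)$ onto $[\ell_t(y_*),\infty)$, and $m$ is a Lipschitz function of $\ell_t$. Moreover $c\eta_t\le\ell_t(y_*)\le C\eta_t$ and $\ell_1(y_*)\le2\eta_*$.

Since $\Tr P_1G=\Tr P_2G$, we have $\cS_0(G)=\av GI$. It\^o's formula gives
\begin{equation}\label{eq:ito}
dG=-\sum_iGA_iG\,dg_i+G(\cS(G)-\ii m)G\,dt.
\end{equation}

A \emph{block} is a matrix $Q=P_aG_t(y)P_b$. Since $JH_t=-H_tJ$, the adjoint of a block is plus or minus a block, and $\im G=-\ii(P_1GP_1+P_2GP_2)$. For two blocks, we write $\mathbf Q=Q\otimes (Q')^T$ next to $\cS^\circ$ or $\cC^\circ$, and $\mathbf Q=Q\otimes Q'$ next to $\cK^\circ$. With $G_j=G_t(y_j)$, put
\[
\Theta_t=\frac1n\Tr(G_1G_2F),\qquad\Psi_t=\Psi_t(y_1,y_2)=-\frac1n\Tr(G_1FG_2F^*).
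\]

\begin{proposition}\label{prop:main}
Fix a unit vector $v\in\C^{2n}$. With high probability, the following hold for all $t\in[t_0,1]$, all blocks and all parameters $y\ge y_*$:
\begin{align}
|\av G-\ii m|&\le\delta,\qquad |v^*(G-M)v|\le\delta^{1/2},\tag{O1}\\
|\Tr Q_1\cR(Q_2)|&\le\delta\vartheta n\qquad(\cR=\cS^\circ,\cC^\circ),\tag{O2}\\
\Big|\Tr\prod_{j=1}^q\cR(Q_j)Q_j'\Big|&\le\begin{cases}\vartheta^2n/\eta&(q=2,\ \cR=\cS^\circ,\cC^\circ),\\(\delta^2/\eta)^p&(q=p,\ \cR=\cS^\circ),\end{cases}\tag{O3}\\
\Big|\Tr\prod_{j=1}^q\cR\,\mathbf Q_j\Big|&\le\begin{cases}\vartheta^2n/\eta&(q=2,\ \cR=\cS^\circ,\cC^\circ,\cK^\circ),\\(\delta^3/\eta)^p&(q=p,\ \cR=\cS^\circ,\cC^\circ,\cK^\circ),\end{cases}\tag{O4}\\
|\Theta_t|&\le\delta\eta^{-1/2},\tag{O5}\\
|\Psi_t-\Psi_{t_0}|&\le\delta^{1/2}.\tag{O6}
\end{align}
\end{proposition}

We call the quantities on the left \emph{observables} and the right sides their \emph{thresholds}. All thresholds are nondecreasing in $t$. The observables are $n^C$-Lipschitz in the variables $1/y_j\in[0,1/y_*]$. So high probability bounds for fixed parameters extend to all parameters by a net of polynomial size.

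The theorem will follow from (O1), which counts small singular values, from (O4) with $q=2$, which supplies the Ginibre component, and from (O6), which identifies the density of eigenvalues. The other bounds are needed to close the system.

\section{Bounding the Observables at the Initial Time}\label{sec:initial}

\begin{lemma}\label{lem:initial}
With high probability, \textup{(O1)--(O5)} hold at $t=t_0$ with half their thresholds, $|\Psi_{t_0}|\le C$, and $\Psi_{t_0}(y,y)=1+O(1/L)$ whenever $y-y_0=O(\eta_*)$.
\end{lemma}

\begin{proof}
For $t\le t_0$ we have $\|G\|\le CL$. We represent $H_t$ as $Z+\sqrt t\sum_i g_iA_i$, so that $\partial_iG=-\sqrt t\,GA_iG$.

\emph{Step 1: one resolvent.} By Lemmas \ref{lem:tensor} and \ref{lem:conc}, $\cS(G)$ is within $\wt O(\rho L^2)$ of its mean in operator norm, while $\av G$ and $v^*Gv$ are within $\wt O(\rho^{1/2}L^2)$ of their means. We have the identity
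\begin{equation}\label{eq:res}
G=M-M(H_t-Z+\ii tm)G.
\end{equation}
Gaussian integration by parts gives $\E G-M=tM\,\E[(\cS(G)-\ii m)G]$. By \eqref{eq:basic}, $\cS(M)=\ii m+O(\rho)$. Hence $e=\|\E G-M\|$ satisfies
\[
e\le t(1+\rho)e(1+e)+\wt O(\rho L^3).
\]
Here $1-t(1+\rho)\ge1/(2L)$, so $e\le1/(8L)$ implies $e\lesssim\rho L^4$. As $e$ is continuous in $t$ and vanishes at $t=0$, we conclude that
\begin{equation}\label{eq:one}
\|\E G-M\|\lesssim\rho L^4,\qquad\|\cS(G)-\ii m\|\lesssim\rho L^4.
\end{equation}
The second bound holds in $L^2$ and with high probability. This proves (O1).

From now on $t=t_0$. Since $\cS^\circ(P_aGP_b)=P_{\bar a}(\cS(G)-\av G)P_{\bar b}$, we have $\|\cS^\circ(Q)\|\lesssim\rho^{1/2}L^2$. Also $\|\cC^\circ(Q)\|_2\le C\rho L\sqrt n$. By H\"older's inequality and \eqref{eq:basic}:
\begin{itemize}
\item (O2) is $\wt O(\rho^{1/2}L^3n)$;
\item (O3) and (O4) with $q=2$ are $\wt O(\rho L^6n)$;
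\item for $q=p$, the $p$th roots of (O3), and of (O4) with $\cR=\cC^\circ$, are $\wt O(n^{2/p}\rho^{1/2}L^3)$.
\end{itemize}
Each of these is smaller than its threshold by a power of $n$.

\emph{Step 2: two resolvents.} Because the $A_i$ are real, $G^T$ is the resolvent obtained by replacing $z$ with $\bar z$. Let $G_1$ belong to $z$ and let $G_2$ belong to $z_2\in\{z,\bar z\}$. Put $\cY(B)=G_1BG_2$ and $\cM(B)=M_1BM_2$. For $\|B\|_2=1$ and $\mathcal T\in\{\cS,\cS^\circ,\cK^\circ\}$, Lemma \ref{lem:tensor}(c) and \eqref{eq:basic} give
\begin{equation}\label{eq:grad}
\sum_i\|\mathcal T(\partial_i\cY)B\|_2^2\le C\rho^2L^6,\qquad\sum_i\|(\partial_i\cY)B\|_2^2\le CL^6.
\end{equation}
The same bounds hold for $\cY^*$. Using \eqref{eq:res} for $G_1$ and integrating by parts,
\[
\E\cY(B)=M_1B\,\E G_2+tM_1\E[(\cS(G_1)-\ii m_1)\cY(B)]+tM_1\E[\cS(\cY(B))G_2].
\]
By the Gaussian Poincar\'e inequality and \eqref{eq:grad}, replacing $\cS(\cY(B))$ by its mean costs $O(\rho L^4)$ in the $2$-norm. Together with \eqref{eq:one}, this gives $(1-t\cM\cS)\E\cY=\cM+\wt O(\rho L^6)$.

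The contraction $\cM$ preserves $\cV$ and $\cV^\perp$. By \eqref{eq:basic} and self-adjointness, $\cS=\cS_0+\cS_\perp+O(\rho)$, where $\cS_\perp$ is the compression of $\cS$ to $\cV^\perp$. The space $\cV^\perp$ consists of matrices with four traceless blocks. The operator $\cS_\perp$ permutes the four positions, acting by compressions of the maps in (A3) and by their adjoints. Thus $\|\cS_\perp\|\le1-L^{-1/2}$. Since $\|t\cM\cS\|\le1-1/(2L)$, we obtain
\begin{equation}\label{eq:two}
\E\cY=\cY_0\oplus\cY_\perp+\wt O(\rho L^7),\qquad\|\cY_0\|\le L,\qquad\|\cY_\perp\|\le L^{1/2},
\end{equation}
where $\cY_0=(1-t\cM\cS_0)^{-1}\cM$ acts on $\cV$.

\emph{Step 3: the $2\times2$ problem.} Let $B\in\cV$, and let $d_1,d_2$ be the diagonal entries of $\cY_0(B)$. Put $\sigma=tu_1u_2$, $b=y_1y_2$ and $\zeta=z\bar z_2$. Then $\cY_0(B)=\cM(B+td_2P_1+td_1P_2)$ and
\begin{equation}\label{eq:system}
\begin{pmatrix}1-\sigma\zeta&\sigma b\\ \sigma b&1-\sigma\bar\zeta\end{pmatrix}\begin{pmatrix}d_1\\d_2\end{pmatrix}=\begin{pmatrix}\cM(B)_{11}\\ \cM(B)_{22}\end{pmatrix}.
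\end{equation}
By Cauchy--Schwarz, $\sigma(b+|z|^2)\le\sqrt\sigma\le1$.

If $z_2=\bar z$, the determinant in \eqref{eq:system} equals
\[
(1-\sigma|z|^2)^2-\sigma^2b^2+4\sigma(\im z)^2\ \ge\ (1-\sqrt\sigma)^2+4\sigma(\im z)^2\ \ge\ c.
\]
So $\|\cY_0\|\le C$ in this case. This is the only place where we use $\im z\ne0$.

If $z_2=z$ and $B=F$, then
\[
d_1\pm d_2=\frac{-\ii u_1u_2\bar z\,(y_1\pm y_2)}{1-\sigma|z|^2\pm\sigma b}.
\]
With the plus sign, the denominator is at least $1-|z|^2$. With the minus sign it is at least $1-\sqrt{u_1u_2}\ge c\min(1,|y_1-y_2|)$, because $u=1$ at $y_0$ and $y_1,y_2>y_0$. Hence $\|\cY_0(F)\|\le C$.

By \eqref{eq:two} and Lemma \ref{lem:conc}, $\Theta_{t_0}$ and $\Psi_{t_0}$ are within $\wt O(\rho^{1/2}L^3)=o(1/L)$ of $d_1+d_2$ and $-\cY_0(F)_{12}$, respectively. So both are bounded, and (O5) follows. For $y_1=y_2=y$ the formulas give
\[
-\cY_0(F)_{12}=u^2y^2+\frac{2tu^4y^2|z|^2}{1-tu^2(|z|^2-y^2)}.
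\]
This is smooth near $(t,y)=(1,y_0)$, where it equals $y_0^2+|z|^2=1$. The last assertion of the lemma follows.

\emph{Step 4: the remaining cases of} (O4). Let $\cR=\cS^\circ$ and $z_2=z$, or $\cR=\cK^\circ$ and $z_2=\bar z$. Put $f=|\cR|^{1/2}\cY|\cR|^{1/2}$. We use the inequality $\||\cR|^{1/2}B\|_2^2\le\|\cR B\|_2\|B\|_2$ twice. With \eqref{eq:grad}, it gives $[\partial_if]^2\le C\rho L^6$. With \eqref{eq:basic}, it shows that $|\cS^\circ|^{1/2}$ has norm $O(\rho^{1/2})$ on $\cV$. In both cases, \eqref{eq:two} and Step 3 now give $\|\E f\|\le CL^{1/2}$. By Lemma \ref{lem:conc}, $\|f\|\le CL^{1/2}$ with high probability.

The operator $\cR^2$, and hence $|\cR|^{1/2}$, commutes with every $P_a\otimes P_b$. Therefore the same bound holds for $|\cR|^{1/2}\mathbf Q|\cR|^{1/2}$. Writing $\cR=|\cR|^{1/2}\operatorname{sgn}(\cR)|\cR|^{1/2}$, we bound the $p$th root of (O4) by $Cn^{2/p}L^{1/2}=o(\delta^3L)$.
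\end{proof}

\section{Propagating the Bounds to Small Scales}\label{sec:flow}

We work on the event of Lemma \ref{lem:initial}. Let $\tau$ be the first time $t\ge t_0$ at which some observable reaches its threshold or $\|H_t\|\ge2n$. In the next two subsections, $t\le\min(\tau,1)$ is fixed and all estimates are deterministic.

\subsection{The weighted covariance}

Let $\ell=\ell_t(y_*)$, and define the positive matrices $D$ and $\Omega$ by
\[
D^2=\sum_{0\le j\le3\log_2n}\im(H_t-\ii2^j\ell)^{-1},\qquad\Omega=\eta D^2.
\]
They are functions of $H_t^2$, so they commute with $H_t,P_1,P_2$. For an eigenvalue $\lambda$ of $H_t$, the first term with $2^j\ell\ge|\lambda|$ is at least $1/(4|\lambda-\ii\ell|)$. Hence every $G=G_t(y)$ factors as
\[
G=DUD,\qquad\|U\|\le4.
\]
Put $\wt A_i=\sqrt\eta\,DA_iD$, and define $\wt W$ and $\wt F$ in the same way. A tilde on a tensor or on one of its operators means that $A_i,W$ are replaced by $\wt A_i,\wt W$. For example, $\wt\cS(B)=\eta D\cS(DBD)D$, and
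\begin{equation}\label{eq:wref}
\wt\cS_0(B)=\frac1r\sum_a\Omega P_a\Tr(\Omega P_{\bar a}B),\qquad\wt\cC_0(B)=\frac1r\sum_a\Omega P_aBP_{\bar a}\Omega.
\end{equation}
We call a matrix \emph{admissible} if it has the form $P_aU_1P_b$ or $P_aU_1\Omega P_cU_2P_b$, where $G_j=DU_jD$. Finally, put
\begin{equation}\label{eq:xi}
\Xi=\eta D(\cS(G)-\ii m)D=(\av G-\ii m)\Omega+\wt\cS^\circ(U).
\end{equation}

\begin{lemma}\label{lem:static}
We have $\|\Omega\|_q\lesssim r^{1/q}$ for $1\le q\le\infty$, $|Dv|\lesssim1$ and $\|\wt F\|_2^2\lesssim r$. For $\cR=\cS^\circ,\cC^\circ,\cK^\circ$,
\begin{equation}\label{eq:s1}
\|\wt\cR\|_p\lesssim\delta^3,\qquad\|\wt\cR\|_2\lesssim\vartheta\sqrt r.
\end{equation}
For admissible $V,V'$ and $\cR=\cS^\circ,\cC^\circ$,
\begin{equation}\label{eq:s2}
\|\wt\cS^\circ(V)\|_p\lesssim\delta^2,\qquad\|\wt\cR(V)\|_2\lesssim\vartheta\sqrt r,\qquad|\Tr V'\wt\cR(V)|\lesssim\delta\vartheta r.
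\end{equation}
Furthermore,
\begin{gather}
\|\wt\cS(I)\|\lesssim1,\qquad\|\wt\cC\|,\ \|\wt\cK\|,\ |\wt R|_*^2\lesssim\delta^3,\qquad\|\Xi\|,\ \eta|\av{G_1G_2}|\lesssim\delta,\label{eq:s3}\\
|\Tr U_1\Omega P_cU_2\wt F|,\quad|\Tr U_1\Omega P_cU_2\wt F^*|,\quad|\Tr U_1\Omega U_1\Omega U_2\wt F|\ \lesssim\ \delta r.\label{eq:s4}
\end{gather}
Finally, for matrices $Y$ on $\C^{2n}\otimes\C^k$, with any $k\ge1$,
\begin{equation}\label{eq:s5}
\|(\wt\cS^\circ\otimes\mathrm{id})Y\|_q\lesssim\delta^{6/q}\|Y\|_q\qquad(q\ge2).
\end{equation}
\end{lemma}

\begin{proof}
Clearly $\|\Omega\|\le C$, and (O1) bounds $\Tr\Omega$ and $|Dv|$. The bound on $\wt F$ follows from $\Tr(\im G_1\,F\im G_2\,F^*)=n\Psi_t=O(n)$. The matrix $D^2$ is a combination of $O(\log n)$ blocks. Expanding it writes $\eta^{-q}\Tr\wt\cR^q$ and $\eta^{-q}\|\wt\cR(P_aUP_b)\|_q^q$ as combinations of $(\log n)^{O(1)}$ observables of types (O4) and (O3). With (O2), this proves \eqref{eq:s1}, and \eqref{eq:s2} for admissible matrices of the first form.

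For the second form, $DVD=\eta P_aG_1P_cG_2P_b$ and $P_c=(I\pm J)/2$. Write $\ell_1,\ell_2$ for the imaginary parts of the spectral parameters of $G_1,G_2$. The product $G_1G_2$ is the average of $(H_t-\ii\ell')^{-2}$ over $\ell'$ between $\ell_1$ and $\ell_2$, so Lemma \ref{lem:markov} applies to it. Also $JH_t=-H_tJ$ gives
\begin{equation}\label{eq:J}
G_1JG_2=\ii\,\frac{G_1J+JG_2}{\ell_1+\ell_2}.
\end{equation}
So each bound in \eqref{eq:s2} passes from the first form to the second. For the bilinear bound we do this in one argument at a time.

The numbers $\Tr GF$ and $\Tr GF^*$ are complex conjugates. Using \eqref{eq:J}, $JF=F=-FJ$ and $G_1-G_2=\ii(\ell_1-\ell_2)G_1G_2$, we see that $|\Tr G_1P_cG_2F|$ and $|\Tr G_1P_cG_2F^*|$ are at most $n|\Theta_t|$. This gives the first two bounds in \eqref{eq:s4}. The third follows from (O5) and Lemma \ref{lem:markov}.

By (O1) and the Lipschitz property of $m$, the trace $\av G$ varies by $O(\delta+\ell')$ on $[\ell',2\ell']$. Lemma \ref{lem:markov} then gives $|\av{G_1G_2}|\lesssim\delta/\eta+1\lesssim\delta/\eta$. Next, $\|\wt\cS_0(I)\|\lesssim1$ by \eqref{eq:wref}, and $\|\wt\cS^\circ(I)\|\lesssim\delta^2$ by expanding $D^2$ and using \eqref{eq:s2}. Also $\|\wt\cC_0\|,\|\wt\cK_0\|\lesssim1/r$. The rest of \eqref{eq:s3} follows from \eqref{eq:s1}, \eqref{eq:xi} and Lemma \ref{lem:tensor}(b), applied to $\wt K$ and $\wt K_0$.

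Finally, \eqref{eq:s5} holds for $q=2$ by \eqref{eq:s1}. It holds for $q=\infty$ by Lemma \ref{lem:tensor}(d), applied to $\wt\cS$ and $\wt\cS_0$ separately. The general case follows by interpolation.
\end{proof}

\subsection{The terms in It\^o's formula}

Up to an additive constant, each observable is multilinear in its resolvents. We call their positions \emph{slots}. Substitute $G=DUD$ in every slot. By \eqref{eq:ito}, $\eta$ times the drift is a sum of boundedly many terms of two kinds:
\begin{itemize}
\item \emph{single terms}, in which one $U$ is replaced by $U\Xi U$;
\item \emph{pair terms}, in which $U,U'$ in two slots are replaced by $U\wt A_iU$, $U'\wt A_iU'$, and $i$ is summed.
\end{itemize}
A \emph{noise term} is obtained by replacing one $U$ by $U\wt A_iU$ and taking the $\ell^2$ norm in $i$. The rate of quadratic variation, multiplied by $\eta$, is at most a constant times the sum of the squares of the noise terms.

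\begin{lemma}\label{lem:terms}
Every single, pair and noise term of an observable is $\wt O(\delta^{1/p})$ times its threshold.
\end{lemma}

\begin{proof}
In each case we multiply the terms and the threshold by the same convenient factor, and we use \eqref{eq:param} to compare sizes. One observation is used repeatedly. If an observable depends on a slot through $\Tr(YU)$, then \eqref{eq:s3} and Lemma \ref{lem:tensor}(a) give, for that slot,
\begin{equation}\label{eq:easy}
|\text{single term}|\lesssim\delta\|Y\|_1,\qquad\text{noise term}\lesssim\delta^{3/2}\|Y\|_2\le\delta^{3/2}\|Y\|_1.
\end{equation}

\medskip\noindent\textbf{(O4).} After multiplication by $\eta^q$, the observable is the trace of $q$ factors $\wt\cR$, separated by tensor products of two bounded matrices. Its threshold is $\theta^q$, where $\theta=\delta^3$ for $q=p$ and $\theta=\vartheta\sqrt r$ for $q=2$. Since $\|\wt\cR\|_q\lesssim\theta$, the single and noise terms are covered by \eqref{eq:easy}.

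Suppose that the two slots of a pair term belong to the same $\mathbf Q_j$. If $\cR=\cK^\circ$, the term inserts $\wt\cK$ into the trace, and it is $\wt O(\delta^3\theta^q)$. Otherwise it inserts $\wt\cS=\wt\cS^\circ+\wt\cS_0$, and the part $\wt\cS^\circ$ obeys the same bound. By \eqref{eq:wref}, the part $\wt\cS_0$ is $1/r$ times a sum of two operators of rank one. For each of them, the two neighboring copies of $\wt\cR$ act on admissible matrices. By \eqref{eq:s2}, the contribution is $\wt O(\vartheta^2\|\wt\cR\|^{q-2})$. This is $\wt O(\theta^2/r)$ for $q=2$ and $\wt O(\vartheta^2\theta^{p-2})$ for $q=p$.

For $q=2$ this covers every pair. Indeed, if $R=\sum_j\epsilon_jB_j\otimes B_j$, the observable has the form
\[
\sum_{j,k}\epsilon_j\epsilon_k\Tr(B_jQ_1B_kQ_2)\Tr(B_jQ_3B_kQ_4).
\]
It can be written with $\cC^\circ$, $\cK^\circ$ or $\cS^\circ$, and these group the slots as $12|34$, $13|24$ and $14|23$, respectively.

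Now let $q=p$, with the two slots in different $\mathbf Q_j$. The term is $\sum_i\Tr(a_iY_1a_i'Y_2)$, where each of $a_i,a_i'$ is $\wt A_i$ or $\wt A_i^T$ acting on one tensor factor. By cyclicity, we may assume that $Y_1$ contains $k$ copies of $\wt\cR$, with $1\le k\le p/2$. Write $Y_1=(V_1\otimes V_2)\wt\cR Y'$ with bounded $V_1,V_2$. Apply H\"older's inequality to the product of a row and a column indexed by $i$, and use Lemma \ref{lem:tensor}(d) for the column. This gives
\[
\Big\|\sum_ia_iY_1a_i'\Big\|_{p/k}\lesssim\Big\|\sum_ia_iYa_i\Big\|_{p/2}^{1/2}\theta^{k-1},\qquad Y=(V_1\otimes V_2)\wt\cR^2(V_1\otimes V_2)^*.
\]
Up to complex conjugation and exchange of the tensor factors, $\sum_ia_iYa_i=(\wt\cS\otimes\mathrm{id})Y$. The part $\wt\cS^\circ$ has $p/2$-norm $\wt O(\delta^{12/p}\theta^2)$ by \eqref{eq:s5}. The part $\wt\cS_0$ involves a partial trace. By \eqref{eq:wref} and Lemma \ref{lem:tensor}(b), its operator norm is $\wt O(|\wt R|_*^2/r)$, so its $p/2$-norm is $\wt O(n^{4/p}\delta^3/r)$, which is smaller. Since $\|Y_2\|_{p/(p-k)}\lesssim\theta^{p-k}$, the pair term is $\wt O(\delta^{6/p}\theta^p)$.

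\medskip\noindent\textbf{(O3).} After multiplication by $\eta^q$, the observable is the trace of $q$ factors $E_j=\wt\cR(P_aU_jP_b)$, separated by bounded matrices. Its threshold is $\theta^q$, where now $\theta=\delta^2$ for $q=p$ and $\theta=\vartheta\sqrt r$ for $q=2$. We have $\|E_j\|_q\lesssim\theta$. Call the slots within the $E_j$ inner and the others outer. The single and noise terms of outer slots are covered by \eqref{eq:easy}.

The single term of an inner slot replaces $E_j$ by
\[
(\av G-\ii m)\,\wt\cR(P_aU\Omega UP_b)+\wt\cR\big(P_aU\wt\cS^\circ(U)UP_b\big).
\]
The first summand has $q$-norm $\wt O(\delta\theta)$ by \eqref{eq:s2}. The second has $q$-norm $\wt O(\delta^{6/q}\theta)$, by \eqref{eq:s1} for $q=2$ and by \eqref{eq:s5} for $q=p$.

In every other term involving an inner slot, $E_j$ is replaced by $b_i=\wt\cR(P_aU\wt A_iUP_b)$. For $q=2$, Lemma \ref{lem:tensor}(a) gives $\sum_i\|b_i\|_2^2\lesssim\delta^3\theta^2$. Also $\sum_i\|\wt A_iB\|_2^2\lesssim\|B\|_2^2$ for all $B$. By Cauchy--Schwarz, all these noise and pair terms are $\wt O(\delta^{3/2}\theta^2)$.

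For $q=p$, the noise term is $\wt O(\|\wt\cC\|^{1/2}\|\wt\cS^\circ\|\theta^{p-1})=\wt O(\delta^{5/2}\theta^p)$. Lemma \ref{lem:tensor}(c) gives $[b_i]\lesssim\delta^3=\delta\theta$, and we know that $[\wt A_i]\lesssim1$. By Lemma \ref{lem:tensor}(d) and H\"older's inequality, a pair term with one or two inner slots is $\wt O(n^{2/p}\delta\theta^p)$. Here a factor $\|I\|_p$ takes the place of each missing $E_j$.

A pair of outer slots gives $\Tr(\wt\cS(Y_1)Y_2)$, where $Y_1$ and $Y_2$ contain $k$ and $q-k$ factors $E_j$, and $1\le k\le q/2$. The part $\wt\cS^\circ$ is $\wt O(\delta^{6/p}\theta^q)$ by \eqref{eq:s5}. The part $\wt\cS_0$ is
\[
\frac1r\sum_a\Tr(\Omega P_{\bar a}Y_1)\Tr(\Omega P_aY_2).
\]
For $q=2$, both traces are $\wt O(\delta\vartheta r)$ by \eqref{eq:s2}, so this is $\wt O(\delta^2\theta^2)$. For $q=p$, we measure one factor of $Y_1$ in the $2$-norm and obtain
\[
|\Tr\Omega P_{\bar a}Y_1|\lesssim\vartheta\sqrt r\;\theta^{k-1}r^{1/2-(k-1)/p},\qquad|\Tr\Omega P_aY_2|\lesssim r^{k/p}\theta^{p-k}.
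\]
The contribution is then $\wt O(\vartheta r^{1/p}\theta^{p-1})$, which suffices.

\medskip\noindent\textbf{(O2).} After multiplication by $\eta$, the observable is $\Tr V'\wt\cR(V)$. It is symmetric in $V,V'$, and its threshold is $\delta\vartheta r$. The noise terms are $\wt O(\delta^{3/2}\vartheta\sqrt r)$ by \eqref{eq:easy}. The single terms are $\wt O(\delta^2\vartheta r+\vartheta^2r)$ by \eqref{eq:xi} and \eqref{eq:s2}.

The pair term is $\sum_i\Tr[V_1\wt A_iV_2\,\wt\cR(V_3\wt A_iV_4)]$, where $V_1,V_3$ have the form $P_aU$ and $V_2,V_4$ have the form $UP_b$. It is linear in $\wt K=\wt R+\wt K_0$. The part $\wt R$ is $\wt O(\|\wt\cC^\circ\|_2\|\wt\cR\|_2)=\wt O(\vartheta^2r)$. By \eqref{eq:wref}, the part $\wt K_0$ equals
\[
\frac1r\sum_c\Tr\big[V_3\Omega P_{\bar c}V_2\,\wt\cR'(V_1\Omega P_cV_4)\big],
\]
where $\{\cR,\cR'\}=\{\cS^\circ,\cC^\circ\}$. This is $\wt O(\delta\vartheta)$ by \eqref{eq:s2}.

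\medskip\noindent\textbf{(O5).} We have $r\sqrt\eta\,\Theta_t=\Tr U_1\Omega U_2\wt F$, with threshold $\delta r$. The noise terms are $\wt O(\delta^{3/2}\sqrt r)$. The single terms are $\wt O(\delta^2r+\vartheta r)$ by \eqref{eq:xi}, \eqref{eq:s2} and \eqref{eq:s4}. The pair term is
\[
\eta\av{G_1G_2}\Tr U_1\Omega U_2\wt F+\Tr U_1\wt\cS^\circ(U_1\Omega U_2)U_2\wt F=\wt O(\delta^2r+\vartheta r).
\]

\medskip\noindent\textbf{(O6).} We have $-r\Psi_t=\Tr U_1\wt FU_2\wt F^*$, with threshold $\delta^{1/2}r$. The single and noise terms are $\wt O(\delta r)$ by \eqref{eq:easy}. The pair term is $\Tr[\wt\cS(U_1\wt FU_2)U_2\wt F^*U_1]$. Its part $\wt\cS^\circ$ is $\wt O(\delta^3r)$, and its part $\wt\cS_0$ is $\wt O(\delta^2r)$ by \eqref{eq:s4}.

\medskip\noindent\textbf{(O1).} There are no pair terms. For $v^*Gv$, \eqref{eq:easy} applies with $\|Y\|_1=|Dv|^2\lesssim1$. For $\av G=\Tr(\Omega U)/2r$, the noise term is $\wt O(\delta^{3/2}r^{-1/2})$, and the single term is
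\[
(\av G-\ii m)\,\eta\av{G^2}+\frac1{2r}\Tr U\Omega U\wt\cS^\circ(U)=\wt O(\delta^2+\delta\vartheta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix an observable and its parameters, and let $h_t$ be its threshold. Recall that $h_t$ is nondecreasing, and note that $\int_{t_0}^1dt/\eta_t\le\log n$. By Lemma \ref{lem:terms}, up to time $\min(t,\tau)$ the integrated drift is $\wt O(\delta^{1/p}h_t)$ and the quadratic variation is $\wt O(\delta^{2/p}h_t^2)$.

Divide $[t_0,1]$ into $O(\log n)$ intervals on each of which $\eta_t$, and hence $h_t$, changes by a bounded factor. Apply the exponential martingale inequality up to the end of each interval. With high probability, the stopped observable differs from its initial value by at most $h_t/8$ for all $t\le1$. A net extends this to all parameters, with $h_t/4$. By Lemma \ref{lem:initial}, no observable reaches its threshold at time $\min(\tau,1)$. Since also $\sup_t\|H_t\|\le n$ with high probability, the proposition follows.
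\end{proof}

\section{The Least Singular Value and the Circular Law}\label{sec:proof}

We now prove Theorem \ref{thm:main}. Since $\varepsilon$ may be arbitrarily small, losses of $n^{C\varepsilon}$ with an absolute constant $C$ are harmless.

\begin{proof}[Proof of \textup{(ii)}]
We may assume $\xi\le1$. Put $s=\xi/n$ and $H=H_{1-s}$. Then $H_1=H+\sqrt s\,W'$, where $W'=\sum_ig_i'A_i$ is independent of the past. Condition on the path up to time $1-s$, and assume that Lemma \ref{lem:static} applies at that time. This holds with high probability. Here $\eta_*\le\eta\le2\eta_*$.

Let $\Pi$ be the spectral projection of $H$ on $[-\eta,\eta]$, and let $2k$ be its rank. Since $\Pi\le C\Omega$, we have $k\lesssim n^\varepsilon$. Let $B=\Pi B\Pi$ be Hermitian with vanishing diagonal blocks. Then $B=DB'D$ with $\|B'\|_2\le C\eta\|B\|_2$. By \eqref{eq:s1},
\[
\big|\E(\Tr W'B)^2-\E(\Tr WB)^2\big|=\eta^{-1}|\Tr B'\wt\cC^\circ(B')|\lesssim\vartheta r^{3/2}\,\frac{\|B\|_2^2}n.
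\]
Now $\E(\Tr WB)^2=\|B\|_2^2/n$, and $\vartheta r^{3/2}$ is polynomially small. So the covariance of $\Pi W'\Pi$ dominates half the covariance of $\Pi W\Pi$. In bases of singular vectors, the upper $k\times k$ block of $\Pi H_1\Pi$ therefore has the law of $Y+\Gamma$, where $\Gamma$ has independent circular complex Gaussian entries of variance $s/2n$ and is independent of $Y$.

If $s_{\min}(Y+\Gamma)\le x$, some column is within $x\sqrt k$ of the span of the others. For each column this has probability at most $2nkx^2/s$. Taking $x=n^\varepsilon s$ shows that
\begin{equation}\label{eq:window}
s_{\min}\big(\Pi H_1\Pi|_{\operatorname{ran}\Pi}\big)\ge n^\varepsilon s
\end{equation}
except with probability $\wt O(n^{4\varepsilon}\xi)$.

It remains to remove the compression. Put $S=\max(|H|,\eta)^{-1/2}$ and $\theta=\sqrt{s/\eta}\le n^{-\varepsilon/2}$. We have $S^2\le CD^2$ and $[\wt A_i]\lesssim1$, so Lemma \ref{lem:conc} gives $\sqrt s\,\|SW'S\|\lesssim\theta$ with high probability. The matrix $SHS$ commutes with $\Pi$ and is unitary on the range of $I-\Pi$. Hence the Schur complement of $SH_1S$ on the range of $\Pi$ is
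\[
\eta^{-1}\Pi H_1\Pi+\wt O(\theta^2).
\]
On the event \eqref{eq:window}, its least singular value is at least $n^\varepsilon\theta^2/2$. Block inversion gives $\|(SH_1S)^{-1}\|\le Cn^{-\varepsilon}\theta^{-2}$, and this bound also holds if $k=0$. Since $\|S\|^2\le1/\eta$, we get $\|H_1^{-1}\|\le Cn^{-\varepsilon}/s<1/s$.
\end{proof}

\begin{proof}[Proof of \textup{(i)} and of the circular law]
Take $\varepsilon=\min(\alpha/100,(1-2\gamma)/2)$ and $\ell=2\eta_*$. Put
\[
\mathcal L_\ell(z)=\log\det\big((X-z)(X-z)^*+\ell^2\big)=\log|\det(H_1-\ii\ell)|,
\]
and let $\mathcal L_0(z)=2\sum_j\log|\lambda_j-z|$. For each $z\in\mathcal Z$ we have $\ell=\ell_1(y)$ for some $y\ge y_*$ with $y-y_0=O(\eta_*)$. Since $\partial_zH_1=-F$ and $\partial_{\bar z}H_1=-F^*$, differentiation at fixed $\ell$ gives $\Delta\mathcal L_\ell=4n\Psi_1(y,y)$. By Lemma \ref{lem:initial} and (O6),
\begin{equation}\label{eq:lap}
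\Delta\mathcal L_\ell(z)=4n\big(1+O(\delta^{1/2})\big).
\end{equation}
Let $s_j$ be the singular values of $X-z$. If $s_{\min}(X-z)\ge n^{-N-2}$, then by (O1)
\begin{equation}\label{eq:logdet}
0\le\mathcal L_\ell(z)-\mathcal L_0(z)=\sum_j\log\Big(1+\frac{\ell^2}{s_j^2}\Big)\le C_N\log n\sum_j\frac{\ell^2}{s_j^2+\ell^2}\le C_N'n^\varepsilon\log n.
\end{equation}

By (ii), for each fixed $z$ the bounds \eqref{eq:lap} and \eqref{eq:logdet} fail with probability $O(n^{-N})$. By Fubini's theorem and Markov's inequality, with probability $1-O(n^{-N/2})$ the set of $z\in\mathcal Z$ where they fail has area at most $n^{-N/2}$. When $\|X\|\le n$, the functions $\mathcal L_0$, $\mathcal L_\ell$ and $\Delta\mathcal L_\ell$ have $L^2(\mathcal Z)$ norm $O(n^3)$. For large $N$, the exceptional set is therefore negligible in the identity
\[
\int f_n\,d\mu_n=\frac1{4\pi n}\int f_n\,\Delta\mathcal L_\ell\,d^2z+\frac1{4\pi n}\int(\mathcal L_0-\mathcal L_\ell)\,\Delta f_n\,d^2z.
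\]
The first term is $\pi^{-1}\int f\,d^2z+O(\delta^{1/2})$, and the second is $O(n^{2\gamma-1+\varepsilon}\log n)$. This proves (i).

Apply (i) with $\gamma=0$ to a countable dense family in $C_c^2(\mathcal O)$. By the Borel--Cantelli lemma, $\mu_n$ almost surely converges vaguely on $\mathcal O$ to the measure $\pi^{-1}d^2z$. This limit has mass one, so the convergence is weak convergence on $\C$.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Apply (O1) with the vector $(0,v)$ at every point of a $1/n$-net of $\mathcal Z$. Suppose $X\psi=\lambda\psi$ with $\lambda\in\mathcal Z$, and choose a net point $z$ with $|z-\lambda|\le1/n$. Put $\ell=2\eta_*$ and $Y=(X-z)^*(X-z)+\ell^2$. Then $\psi^*Y\psi\le2\ell^2$, and (O1) gives $v^*Y^{-1}v\le2/\ell$. By Cauchy--Schwarz, $|v^*\psi|^2\le4\ell=8n^{-1+\varepsilon}$.
\end{proof}

\section{Generalized Patterned Matrices with Correlation Decay}\label{sec:pattern}

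\begin{proof}[Proof of Theorem \ref{thm:pattern}]
We show that $X$ is $\beta/3$-regular for large $n$. We use the Schur test: the squared norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Set $\varphi_n(x,x)=1$, so that $n^{-1}\sum_{x'}\varphi_n(x,x')\le2n^{-\beta}$.

Each diagonal meets each row at most once, so $\|\Sigma\|\le2n^{-\beta}$. This is (A1). Entries in a common row or column are independent, so $\E XX^T=\E X^TX=I$. Next,
\[
(\E X^2)_{xy}=\sum_b\E X_{xb}X_{by}.
\]
Given $x$ and $b$, at most one $y$ contributes, so the row sums are at most $2n^{-\beta}$. Given $y$ and $b$, at most one $x$ contributes, so the column sums are at most $1$. Thus $\|\E X^2\|\le\sqrt2\,n^{-\beta/2}$, which proves (A2).

The map $B\mapsto\E XBX$ has entry $\E X_{xb}X_{b'y}$ in position $((x,y),(b,b'))$. Given $x,y,b'$, at most one $b$ contributes. Given $b,b',x$, at most one $y$ contributes. The entry is at most $\varphi_n(x,b')/n$ in absolute value, so this map has norm at most $2n^{-\beta}$.

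The map $B\mapsto\E XBX^T$ has entry $\E X_{xy}X_{x'y'}$ in position $((x,x'),(y,y'))$. This vanishes if exactly one of the equalities $x=x'$, $y=y'$ holds. The diagonal part of $B$ is sent to $(\Tr B/n)I$, which is zero for traceless $B$. On off-diagonal parts, each row and column has at most $n$ nonzero entries, each at most $(1-\kappa)/n$ in absolute value. So the norm on traceless matrices is at most $1-\kappa$. This proves (A3), and Theorem \ref{thm:main} applies.
\end{proof}

\section{Towards Universality}\label{sec:open}

Our local results exclude the unit circle and the real axis, and they stop just above the scale of the eigenvalue spacing. The proof of Theorem \ref{thm:main}(ii) shows that, on the relevant singular vectors, the last increment of $X$ has nearly the covariance of a complex Ginibre matrix. This suggests the following statement, which we do not prove.

\begin{conj}
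For $\alpha$-regular matrices and fixed $z\in\mathcal O$, the point process $\{\sqrt n(\lambda_j-z)\}$ converges to the infinite complex Ginibre process.
\end{conj}

Two other questions remain open. The first is whether the global circular law holds for generalized patterned matrices whose correlations merely tend to zero uniformly. Our argument uses a polynomial rate, so that the gain in \eqref{eq:s5} outweighs powers of $\log n$. The second is whether the results extend to sub-Gaussian diagonals with general dependence, the setting proposed in \cite{Raj}. Such matrices do not come with the Brownian flow on which our proof rests.

\end{document}
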